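# Exact versions of Sauer's lemma for smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F$ consist of all real functions that obey a given smoothness constraint. A function $f$ labels a point $(x,t)$ according to whether $f(x)>t$ or $f(x)<t$. On a finite sample $\zeta$, a subclass of $\mathcal F$ of pseudo-dimension $d$ cannot produce more labelings than there are subsets of $\zeta$ of size at most $d$ shattered by $\mathcal F$. We call the constraint *exact* if this bound is attained for every $\zeta$ and every $d$. We prove that the differential constraint $|p(D)f|\le 1$ is exact if and only if the polynomial $p$ has only real roots. This gives the tight form of Sauer's lemma for functions with a bounded derivative of any order, and the proof also covers monotone and convex functions. On a geodesic metric space, the Lipschitz constraint is exact if and only if the space is a star. We apply the method to binary functions whose runs are bounded in length from both sides.

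*Keywords:* Sauer's lemma; Pseudo-dimension; Total positivity; Lipschitz functions; Run-length constraints

## 1. Introduction

A class $\mathcal G$ of binary functions on a finite set *shatters* a subset $S$ if all $2^{|S|}$ patterns occur among its restrictions to $S$. It *strongly shatters* $S$ if it contains $2^{|S|}$ functions that agree outside $S$. The size of a largest shattered set is the VC-dimension $VC(\mathcal G)$. Write $[n]=\{1,\dots,n\}$. The basic extremal result on this parameter is due to [18–20].

**Lemma 1** (Sauer's lemma). *The largest cardinality of a class of binary functions on $[n]$ with VC-dimension at most $d$ is*
$$\mathbb S(n,d)=\sum_{k=0}^d\binom nk .$$

Ratsaby [17] asked what becomes of this lemma when the functions must also be smooth. He measured smoothness by the lengths of runs, and dimension by the VC-dimension of the class of difference functions. Under an upper bound on the runs he found the maximum by shifting. That method needs a constraint which survives when a value is lowered, so it does not apply to two-sided bounds or to bounds on higher derivatives. Here we answer the question for the classical notions of smoothness of real functions.

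Let $\mathcal F$ be a class of real functions on a set $X$. A *sample* is a finite set $\zeta\subset X\times\mathbb R$. The first coordinates of its points, which may repeat, are its *abscissae*. A function $f$ whose graph misses $\zeta$ labels $(x,t)\in\zeta$ by $1$ if $f(x)>t$ and by $0$ if $f(x)<t$. Denote by $\mathcal F|_\zeta$ the set of labelings so obtained. We say that $\mathcal F$ shatters a sample $S$ if $\mathcal F|_S=\{0,1\}^S$, and that $f$ *interpolates* $S$ if its graph contains $S$. The *pseudo-dimension* $\mathrm{Pdim}(\mathcal F)$ is the supremum of the sizes of shattered samples. We wish to determine
$$M_{\mathcal F}(\zeta,d)=\max\bigl\{\,\bigl|\mathcal H|_\zeta\bigr| : \mathcal H\subseteq\mathcal F,\ \mathrm{Pdim}(\mathcal H)\le d\,\bigr\}.$$

An upper bound comes from the following refinement of Lemma 1. Its second inequality is due to Pajor [15]; see [2,3] for both.

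**Lemma 2.** *The cardinality of a class of binary functions on a finite set is at least the number of sets it strongly shatters, and at most the number of sets it shatters.*

Let $\mathbb S_{\mathcal F}(\zeta,d)$ be the number of subsets of $\zeta$ of size at most $d$ that $\mathcal F$ shatters. Then
$$M_{\mathcal F}(\zeta,d)\le \mathbb S_{\mathcal F}(\zeta,d). \tag{1}$$
We call $\mathcal F$ *exact in dimension $d$* if equality holds for every sample, and *exact* if this is so for every $d\ge0$. Equality requires a single subclass that shatters every $d$-subset permitted by the constraint, yet shatters no set of size $d+1$.

Earlier results treat each of the two restrictions separately. Without a smoothness constraint, Haussler and Long [7] found the tight bound for multivalued functions of given pseudo-dimension, and Hanneke, Meng, Moran and Shaeiri [6] recently did so for the DS-dimension. Linear spaces in general position and pseudo-hyperplane arrangements attain Sauer's bound [5,8]. Without a restriction on the dimension, equality in (1) for full-dimensional convex classes follows from Lawrence's theorem on lopsided, or ample, sets [12]; see also [2,4]. We know of no earlier determination of $M_{\mathcal F}$ under both restrictions, even for Lipschitz functions on a line.

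Our extremal classes use an idea from approximation theory: data that can be interpolated under a bound on a derivative can be interpolated by a *perfect spline*, whose derivative switches a limited number of times between its extreme values (Karlin [10]; see also Krein and Nudel'man [11]). Lemma 4(b) below is a finite version of this fact.

Section 2 states the results and Section 3 proves them.

## 2. Main results

Let $p$ be a real monic polynomial of degree $r\ge1$, let $D=d/dx$, and let $-\infty\le a<b\le\infty$. Denote by $\mathcal F(p;a,b)$ the class of functions $f:[0,\infty)\to\mathbb R$ such that $f^{(r-1)}$ is locally absolutely continuous and
$$a\le p(D)f\le b\quad\text{almost everywhere}.$$

**Theorem 1.** (i) *If all roots of $p$ are real, then $\mathcal F=\mathcal F(p;a,b)$ satisfies*
$$M_{\mathcal F}(\zeta,d)=\mathbb S_{\mathcal F}(\zeta,d)$$
*for every sample $\zeta$ and every $d\ge0$.*

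(ii) *If $p$ has a nonreal root and $a,b$ are finite, then $\mathcal F(p;a,b)$ is not exact in dimension $r+1$.*

Part (i) covers monotone functions, convex functions, Lipschitz functions and the Sobolev balls $\|f^{(r)}\|_\infty\le 1$ of every order. The sample need not be in general position. As an example of the dichotomy, $|f''-f|\le1$ is exact and $|f''+f|\le1$ is not. The proof is in Sections 3.2 and 3.3.

The second result identifies the domains on which the Lipschitz constraint is exact. A metric space $(X,\rho)$ is *geodesic* if any two points are joined by an isometric copy of an interval. It is a *star* if it is obtained by gluing intervals, called *legs*, at a common endpoint $o$ and taking the path metric. Intervals are stars. Let $\mathrm{Lip}(X)$ be the class of $1$-Lipschitz real functions on $X$.

**Theorem 2.** *Let $X$ be a geodesic metric space. Then $\mathrm{Lip}(X)$ is exact if and only if $X$ is a star. For every other $X$, exactness fails in dimension $2$ or in dimension $4$.*

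This resembles Mairhuber's theorem [13], which confines Haar systems of at least two functions to subsets of a circle. Here, however, the circle is excluded and one branch point is allowed. The proof is in Section 3.4.

Theorem 1(i) is deduced from a statement about matrices. A matrix is *totally nonnegative* if all its minors are nonnegative. Functions $g_1,\dots,g_m$ on $X\subseteq\mathbb R$ form a *totally nonnegative system* if $(g_j(x_i))$ is totally nonnegative whenever $x_1<\dots<x_n$. A *box* is a product of closed intervals of positive, possibly infinite, length.

**Theorem 3.** *Let $g_1,\dots,g_m$ be a totally nonnegative system, let $U\subseteq\mathbb R^m$ be a box, and let $\mathcal F=\{\sum_j u_jg_j:u\in U\}$. Let $\zeta$ be a sample whose distinct abscissae $x_1<\dots<x_n$ give a matrix $(g_j(x_i))$ of rank $n$. Then $M_{\mathcal F}(\zeta,d)=\mathbb S_{\mathcal F}(\zeta,d)$ for every $d\ge0$.*

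The proof is in Section 3.1. The identity matrix gives Lemma 1 and the pseudo-dimension bound of [7]. Powers of the lower triangular all-ones matrix give functions on $[n]$ with bounded differences of any order. For first differences the count is explicit.

**Proposition 1.** (i) *Let $a<b$ be integers and $q=b-a$. Consider the functions $f:[n]\to\mathbb Z$ with $a\le f(x)-f(x-1)\le b$ for all $x\in[n]$, where $f(0)=0$. The largest class of such functions with pseudo-dimension at most $d$ has cardinality*
$$1+q\sum_{k=1}^d\sum_{j=0}^{k-1}\binom{k-1}{j}(q-1)^{k-1-j}\binom{n+k-j}{2k},\tag{2}$$
*where $0^0=1$. For $q=1$ this equals $\mathbb S(n,2d)$.*

(ii) *For nondecreasing functions $f:[n]\to\{0,\dots,m\}$ the corresponding maximum is $\sum_{k=0}^d\binom nk\binom mk$.*

The proof is in Section 3.5. If $f(x)$ is read as the position at which the $x$th run of a binary word ends, part (i) is a tight Sauer lemma for words with a fixed first symbol and $n$ runs, each of length between $a$ and $b$.

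The last result concerns such words under the ordinary VC-dimension. Consider the functions $h:[n]\to\{0,1\}$ in which every run has length at most $b$, and every run other than the first and the last has length at least $a$. Let $R_{a,b}(n,d)$ be the largest cardinality of a class of such functions with VC-dimension at most $d$. We do not obtain an exact formula for it, but we find the cost of the constraint up to an absolute factor.

**Proposition 2.** *Fix integers $2\le a<b$ and $d\ge2$, and put $W=ab/(b-a)$. As $n\to\infty$,*
$$\frac W4-o(1)\ \le\ \frac{\mathbb S(n,d)-R_{a,b}(n,d)}{(d-1)\binom n{d-1}}\ \le\ 2W+o(1).$$

Thus the cost has order $a$ when $b\ge2a$, and order $a^2$ when $b=a+1$. The proof is in Section 3.6.

## 3. Technical work

### 3.1. Lemmas and proof of Theorem 3

Let $Q=\prod_j[\alpha_j,\beta_j]$ be a compact box. A coordinate of $u\in Q$ is *free* if $\alpha_j<u_j<\beta_j$. The *open face* of $u$ consists of the points obtained by varying its free coordinates within their open intervals. The first lemma reduces counting labelings to interpolating with few free coordinates.

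**Lemma 3.** *Let $\Lambda$ be a linear map from $\mathbb R^m$ to the functions on a set $X$, and let $U\subseteq\mathbb R^m$ be a box. Let $\zeta$ be a sample such that every real function on its abscissae is the restriction of some $\Lambda u$. Then there is a compact box $Q\subseteq U$ with the following properties.*

(a) *Every $S\subseteq\zeta$ shattered by $\Lambda U$ is interpolated by $\Lambda u$ for some $u\in Q$.*

(b) *Suppose that $\Lambda u$ interpolates $S\subseteq\zeta$, and that $u\in Q$ has at most $|S|$ free coordinates. If $\Phi$ is the open face of $u$, then $(\Lambda\Phi)|_\zeta$ strongly shatters $S$.*

*Moreover, $Q$ may be chosen to contain any given compact subset of the interior of $U$.*

**Proof.** Finitely many vectors witness all the shatterings of subsets of $\zeta$. They satisfy strict inequalities, so we may take them in the interior of $U$. Choose a compact box $Q_0$ in the interior of $U$ whose own interior contains these vectors and the given compact set. Every sufficiently small translate $Q=Q_0+v$ has the same properties.

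A convex subset of $\mathbb R^k$ that meets all $2^k$ open orthants around a point $t$ contains $t$. Otherwise a closed half-space with $t$ on its boundary would contain the set, and such a half-space misses an open orthant. This gives (a).

Let $F$ be a face of $Q_0$, and let $T\subseteq\zeta$ have distinct abscissae and size greater than $\dim F$. Evaluation at the abscissae of $T$ maps $\mathbb R^m$ onto $\mathbb R^T$. Hence the vectors $v$ for which a member of $\Lambda(F+v)$ interpolates $T$ lie in a proper affine subspace. Choose $v$ outside these finitely many subspaces. Then
$$\text{if } u\in Q \text{ has } k \text{ free coordinates, the graph of } \Lambda u \text{ contains at most } k \text{ points of } \zeta. \tag{3}$$

Now let $u$ and $S$ be as in (b). By (3), $u$ has exactly $|S|$ free coordinates and the graph of $\Lambda u$ misses $\zeta\setminus S$. Evaluation at the abscissae of $S$ is injective on $\Phi$. Otherwise we could move from $u$ to the boundary of $\Phi$ while still interpolating $S$, contrary to (3). Small movements in $\Phi$ therefore produce all labelings of $S$ and leave the other labels unchanged. $\square$

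For $u\in Q$ let $\mathrm{alt}(u)$ be the largest $k$ for which there are indices $j_1<\dots<j_k$ with
$$u_{j_i}>\alpha_{j_i}\ \text{ for odd } i,\qquad u_{j_i}<\beta_{j_i}\ \text{ for even } i. \tag{4}$$
The number of free coordinates of $u$ is at most $\mathrm{alt}(u)$. The function $\mathrm{alt}$ is constant on open faces, and each set $\{u\in Q:\mathrm{alt}(u)\le k\}$ is closed.

For a real vector $w$ let $\ell(w)$ be the length of a longest subsequence of nonzero entries that alternate in sign. We use two standard facts [9,16].

- If $A$ is totally nonnegative, then $\ell(Aw)\le\ell(w)$. This is the variation diminishing property.
- For $0<\varepsilon<1$, all minors of the matrix $K_\varepsilon=(\varepsilon^{(i-j)^2})$ are positive.

**Lemma 4.** (a) *If $u,u'\in Q$, then $\ell(u-u')\le\max\{\mathrm{alt}(u),\mathrm{alt}(u')\}$.*

(b) *Let $A$ be a totally nonnegative $k\times m$ matrix of rank $k$. For every $u\in Q$ there is $u'\in Q$ with $Au'=Au$ and $\mathrm{alt}(u')\le k$.*

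**Proof.** (a) Take a longest alternating subsequence of $u-u'$. If it begins with a positive entry, its indices satisfy (4) for $u$. Otherwise they satisfy (4) for $u'$.

(b) For $k=0$ take $u'=(\alpha_j)$. Let $k\ge1$, and suppose first that all $k\times k$ minors of $A$ are positive. Let $u'$ be the lexicographically least point of the compact set $\{y\in Q:Ay=Au\}$. Suppose that $k+1$ indices satisfy (4) for $u'$. By Cramer's rule, the kernel of $A$ contains a vector $w$ supported on these indices with signs $-,+,-,\dots$. For small $\eta>0$ the point $u'+\eta w$ lies in the same set and is lexicographically smaller, a contradiction.

In general, the Cauchy–Binet formula shows that all $k\times k$ minors of $AK_\varepsilon$ are positive. So there is $u_\varepsilon\in Q$ with $AK_\varepsilon u_\varepsilon=AK_\varepsilon u$ and $\mathrm{alt}(u_\varepsilon)\le k$. As $\varepsilon\to0$ the matrix $K_\varepsilon$ tends to the identity, and any limit point of $u_\varepsilon$ serves as $u'$. $\square$

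**Proof of Theorem 3.** Apply Lemma 3 to $\Lambda u=\sum_j u_jg_j$ and put
$$\mathcal H_d=\{\Lambda u: u\in Q,\ \mathrm{alt}(u)\le d\}.$$

Suppose that $\mathcal H_d$ shatters a sample of size $d+1$. Its abscissae are distinct, and we list them in increasing order. Let $\Lambda u$ and $\Lambda u'$ give the two alternating labelings. Then $\Lambda(u-u')$ alternates in sign at $d+1$ points. The variation diminishing property gives $\ell(u-u')\ge d+1$, contrary to Lemma 4(a). Hence $\mathrm{Pdim}(\mathcal H_d)\le d$.

Let $S\subseteq\zeta$ be shattered by $\mathcal F$, with $|S|\le d$. By Lemmas 3(a) and 4(b), it is interpolated by some $\Lambda u$ with $u\in Q$ and $\mathrm{alt}(u)\le|S|$. The open face of $u$ maps into $\mathcal H_d$, so $\mathcal H_d|_\zeta$ strongly shatters $S$ by Lemma 3(b). Lemma 2 now gives $\bigl|\mathcal H_d|_\zeta\bigr|\ge\mathbb S_{\mathcal F}(\zeta,d)$, and (1) completes the proof. $\square$

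**Remark 1.** The extremal classes are nested: $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$.

### 3.2. Proof of Theorem 1(i)

Write $L=p(D)$. Let $\gamma$ be the solution of $L\gamma=0$ on $\mathbb R$ with $\gamma^{(i)}(0)=0$ for $i<r-1$ and $\gamma^{(r-1)}(0)=1$. The Green function $G$ equals $\gamma$ on $[0,\infty)$ and vanishes on $(-\infty,0)$.

If the roots $\lambda_1,\dots,\lambda_r$ of $p$ are real, then $G$ is the convolution of the functions $e^{\lambda_ix}\mathbf 1_{[0,\infty)}(x)$. It is therefore positive on $(0,\infty)$. By the composition formula for totally nonnegative kernels [9],
$$\det\bigl(G(x_i-s_j)\bigr)\ge0\qquad(x_1<\dots<x_k,\ \ s_1<\dots<s_k).\tag{5}$$

Let $\zeta$ be a sample with abscissae in $[0,T)$. Choose finitely many members of $\mathcal F$ that witness all the shatterings of subsets of $\zeta$. Extend each of them to a function $f$ on $\mathbb R$ that vanishes on $(-\infty,-1]$ and has $f^{(r-1)}$ locally absolutely continuous. Then $f=G*Lf$.

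Partition $[-1,T]$ into consecutive intervals $I_1,\dots,I_m$ whose endpoints include $0$ and all the abscissae. If the partition is fine enough, replacing $Lf$ by its average on each $I_j$ changes the values at the abscissae so little that every witness remains a witness.

Let $g_j$ be the restriction of $G*\mathbf 1_{I_j}$ to $[0,\infty)$. Integration of (5) shows that these functions form a totally nonnegative system. The intervals whose right endpoints are the abscissae give a triangular submatrix of $(g_j(x_i))$ with positive diagonal, so the rank condition of Theorem 3 holds.

Take $U_j=\mathbb R$ if $I_j\subseteq[-1,0]$, and $U_j=[a,b]\cap\mathbb R$ otherwise. Fix a real number $c\in[a,b]$ and put $g_0=c\,G*\mathbf 1_{[T,\infty)}$. The class
$$\Bigl\{g_0+\sum_j u_jg_j: u_j\in U_j\Bigr\}$$
is contained in $\mathcal F$ and shatters the same subsets of $\zeta$. Adding $g_0$ changes neither the values at the abscissae nor the pseudo-dimension of a subclass. Theorem 3 therefore gives the result. $\square$

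### 3.3. Proof of Theorem 1(ii)

All our negative results use one obstruction. Call a labeling $y$ of a sample $A$ *$d$-forced* if there is a sample $S$ of size at most $d$, shattered by $\mathcal F$, with a labeling $\sigma$ such that every $f\in\mathcal F$ that gives $S$ the labeling $\sigma$ gives $A$ the labeling $y$.

**Lemma 5.** *If all labelings of some sample $A$ of size $d+1$ are $d$-forced, then $\mathcal F$ is not exact in dimension $d$.*

**Proof.** Let $\zeta$ be the union of $A$ and one forcing sample for each labeling. Suppose that $\mathcal H$ attains equality in (1). By Lemma 2, $\mathcal H|_\zeta$ shatters every set counted by $\mathbb S_{\mathcal F}(\zeta,d)$, and in particular every forcing sample. So $\mathcal H$ shatters $A$, a contradiction. $\square$

Assume now that $p$ has a nonreal root, so that $r\ge2$. After subtracting a fixed function and rescaling, we may take $\mathcal F=\{f:|Lf|\le1\}$. Let $V$ be the $r$-dimensional space of real solutions of $Lv=0$. It is invariant under translation and is spanned by $\gamma,\gamma',\dots,\gamma^{(r-1)}$. On any interval $[x_0,x_r]$ we have
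$$f(x)=v(x)+\int_{x_0}^{x_r}G(x-s)\,Lf(s)\,ds\tag{6}$$
for some $v\in V$ depending linearly on $f$.

**Lemma 6.** *There are points $x_0<\dots<x_r$ and nonzero numbers $\mu_0,\dots,\mu_r$ with the following properties.*

(a) *We have $\sum_i\mu_iv(x_i)=0$ for all $v\in V$, and no nonzero $v\in V$ vanishes at $r$ of the points.*

(b) *The function $B(s)=\sum_i\mu_iG(x_i-s)$ has finitely many zeros in $(x_0,x_r)$ and takes both signs there.*

**Proof.** Fix a basis $v_1,\dots,v_r$ of $V$ and put $J(z_1,\dots,z_r)=\det(v_j(z_i))$. This is a nonzero analytic function. Any finite set of points can thus be perturbed so that $J$ is nonzero on all its $r$-subsets.

For such a set $x_0<\dots<x_r$, let $J_i$ be the value of $J$ with $x_i$ omitted, and put $\mu_i=(-1)^iJ_i$. Then (a) holds.

The space $V$ contains a function $e^{\kappa x}\sin\omega x$ with $\omega\ne0$. Apply (a) at points where this function alternates in sign. It follows that $J$ takes both signs on increasing $r$-tuples. Translation multiplies $J$ by a positive factor, so we may place a positive tuple entirely to the left of a negative one. Perturb these $2r$ points as above and slide a window of $r$ consecutive points along them. At some step $J$ changes sign. This gives $x_0<\dots<x_r$ with $J_0J_r<0$, that is, $(-1)^r\mu_0\mu_r<0$.

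On $(x_{j-1},x_j)$ the function $B$ agrees with the entire function $\sum_{i\ge j}\mu_i\gamma(x_i-s)$. If this vanished identically, differentiation in $s$ would give $\sum_{i\ge j}\mu_iv(x_i)=0$ for all $v\in V$. That is impossible, since by (a) any $r$ of the evaluations are linearly independent on $V$. So $B$ has finitely many zeros in $(x_0,x_r)$.

Just to the left of $x_r$ we have $B(s)=\mu_r\gamma(x_r-s)$, which has the sign of $\mu_r$. Just to the right of $x_0$ we have $B(s)=-\mu_0\gamma(x_0-s)$, which has the sign of $(-1)^r\mu_0$. These signs are opposite. $\square$

The next lemma shows that one switch, if allowed in both directions, suffices to shatter $r+2$ points.

**Lemma 7.** *Let $I$ be a compact interval that is sufficiently short in terms of $p$, and let $z_0<\dots<z_{r+1}$ lie in $I$. For every $y\in\{-1,1\}^{r+2}$ there are $\theta\in I$ and a function $g$ on $I$ such that $Lg=\pm\,\mathrm{sgn}(\cdot-\theta)$ and $y_ig(z_i)>0$ for all $i$.*

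**Proof.** All norms are supremum norms on $I$. If $g$ has $r$ distinct zeros in $I$, Rolle's theorem gives $\|g^{(i)}\|\le|I|^{r-i}\|g^{(r)}\|$ for $i<r$. For short $I$ it follows that $\|Lg-g^{(r)}\|\le\frac13\|g^{(r)}\|$, and hence
$$\|Lg-g^{(r)}\|\le\tfrac12\|Lg\|.$$

This has two consequences. First, no nonzero member of $V$ has $r$ zeros in $I$. So the restriction $V_0\subset\mathbb R^{r+2}$ of $V$ to the points $z_i$ has dimension $r$. Second, a function with $Lg=\pm\,\mathrm{sgn}(\cdot-\theta)$ cannot vanish at all the $z_i$. If it did, $g^{(r)}$ would have the sign of $Lg$, so $g^{(r-1)}$ would have at most two zeros, whereas Rolle's theorem gives three.

Let $g_\theta$ solve $Lg_\theta=\mathrm{sgn}(\cdot-\theta)$ with zero initial data at the left endpoint of $I$. If $y\in V_0$, add a large multiple of the corresponding member of $V$ to any $g_\theta$.

Otherwise $V_0+\mathbb Ry$ is a hyperplane through the origin. The vector $(g_\theta(z_i))_i$ is continuous in $\theta$ and takes opposite values at the two endpoints of $I$. It therefore lies in this hyperplane for some $\theta$. Subtracting a member of $V$ gives $g$ with $g(z_i)=cy_i$ for all $i$. We have seen that $c\ne0$, so $g$ or $-g$ is as required. $\square$

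**Proof of Theorem 1(ii).** By Lemma 6, $B$ changes sign at some point $\tau$ and has no other zero in an interval $(\tau-\varepsilon,\tau+\varepsilon)\subset(x_0,x_r)$. Take $I$ as in Lemma 7, of length less than $\varepsilon$ and lying to the right of $x_r-x_0$. Let $A=\{(z_i,0):0\le i\le r+1\}$. We show that each labeling of $A$ is $(r+1)$-forced.

Take $g$ and $\theta$ from Lemma 7 for this labeling. Translate the points $x_i$, and $B$ with them, so that $\tau=\theta$. They then lie in $[0,\infty)$, and $I\subset(x_0,x_r)$. Replacing $\mu$ by $-\mu$ if necessary, we have $Lg=\mathrm{sgn}\,B$ on $I$. Extend $g$ to a solution of this equation on $[0,\infty)$. Then $g\in\mathcal F$.

For $0<\eta<1$ put
$$S=\{(x_i,(1-\eta)g(x_i)):0\le i\le r\}.$$
Adding small smooth bumps to $(1-\eta)g$ shows that $\mathcal F$ shatters $S$. Let $\sigma$ label the $i$th point by $1$ exactly when $\mu_i>0$.

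Suppose that $f\in\mathcal F$ gives $S$ the labeling $\sigma$, and put $e=f-(1-\eta)g$. By (6) and Lemma 6(a), $\sum_i\mu_ie(x_i)=\int B\,Le$, where all integrals are over $[x_0,x_r]$. Each term of the sum is positive. Also $B(Lf-Lg)=-|B|\,|Lf-Lg|$, since $|Lf|\le1$ and $Lg=\mathrm{sgn}\,B$. Therefore
$$\sum_i|\mu_ie(x_i)|+\int|B|\,|Lf-Lg|=\eta\int|B|.\tag{7}$$

Let $\eta\to0$. The following limits are uniform over all such $f$. By (7), $f(x_i)\to g(x_i)$ for each $i$. Since $B\ne0$ almost everywhere on $[x_0,x_r]$ and $|Lf-Lg|\le2$, (7) also gives $\int|Lf-Lg|\to0$.

Apply (6) to $f-g$. The integral term tends uniformly to zero. Hence the term in $V$ tends to zero at the points $x_i$, and by Lemma 6(a) it does so uniformly on $[x_0,x_r]$. For small $\eta$, every such $f$ thus labels $A$ as $g$ does. Lemma 5 completes the proof. $\square$

### 3.4. Proof of Theorem 2

We begin with the positive part.

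**Lemma 8.** *If $X$ is a star, then $\mathrm{Lip}(X)$ is exact.*

**Proof.** The case $d=0$ is trivial, so let $d\ge1$. Fix $\zeta$. The point $o$ and the abscissae cut finitely many bounded segments, called *cells*, out of the legs. Let $\Lambda(z,u)$ have value $z$ at $o$, outward slope $u_j$ on the $j$th cell, and slope $0$ elsewhere. For $u\in[-1,1]^m$ this function is $1$-Lipschitz, and every $1$-Lipschitz function agrees with such a function at the abscissae.

Apply Lemma 3 to $U=\mathbb R\times[-1,1]^m$. We obtain $Q=[\alpha_0,\beta_0]\times\prod_j[\alpha_j,\beta_j]$, and we may require $\beta_0>t+\rho(o,x)$ for all $(x,t)\in\zeta$.

A function is in *low mode* where its outward slope on the $j$th cell is $\alpha_j$, and in *high mode* where it is $\beta_j$. Outside the cells both modes have slope $0$. Let $\mathcal H\subseteq\mathrm{Lip}(X)$ consist of the continuous functions that take any value at $o$, start each leg in low mode, and switch mode at most $d-1$ times in total. Switches may occur anywhere, including at the start of a leg.

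*The pseudo-dimension.* Let $\psi$ be the function with $\psi(o)=0$ and no switches. For every $f\in\mathcal H$, the difference $f-\psi$ is nondecreasing along each leg. Suppose that $\mathcal H$ shatters a sample $A$ of size $d+1$. Then $t-\psi(x)$ increases strictly along the points $(x,t)$ of $A$ on each leg. Let $(x^*,t^*)$ minimize this quantity over $A$. It is the first point on its leg. If $o$ is an abscissa of $A$, then $x^*=o$, and we assign it to an arbitrary leg.

Label the points on the leg of $x^*$ by $0,1,0,\dots$, and those on every other leg by $1,0,1,\dots$, reading outward. Let $f\in\mathcal H$ give this labeling and let $\tilde f\in\mathcal H$ give the opposite one. Between consecutive points labeled $0,1$ the difference $f-\tilde f$ increases, so $f$ is somewhere in high mode. Between consecutive points labeled $1,0$ it is somewhere in low mode. If $(x,t)$ is the first point on a leg other than that of $x^*$, then
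$$f(o)\le f(x^*)-\psi(x^*)<t^*-\psi(x^*)\le t-\psi(x)<f(x)-\psi(x),$$
so $f$ is in high mode somewhere before $x$. Thus $f$ needs one switch for every point of $A$ except $(x^*,t^*)$. This makes $d$ switches, a contradiction.

*The number of labelings.* For $(z,u)\in Q$ let $w(u)$ be the sum over the legs of the values of $\mathrm{alt}$, with the cells of each leg ordered outward. We claim that if $w(u)\le d-1$, then $\Lambda(z,u)$ agrees at the abscissae with a member of $\mathcal H$. On each leg choose the indices in (4) greedily, each as early as possible. The unchosen coordinates are then at their lower bounds before the first index, at their upper bounds between the first and the second, and so on. In each chosen cell, place one switch so that the mean slope is $u_j$. This proves the claim.

Let $S\subseteq\zeta$ be shattered by $\mathrm{Lip}(X)$, with $1\le|S|\le d$. Among the points $(z,u)\in Q$ for which $\Lambda(z,u)$ interpolates $S$, take one with $z$ maximal. Then $z<\beta_0$. One of the following holds:

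- $o$ is an abscissa of $S$;
- on some leg, all slopes before the first point of $S$ are at their lower bounds.

Indeed, otherwise we could raise $z$ and compensate by lowering one slope on each leg that meets $S$.

Keep $z$ fixed and apply Lemma 4(b) on each leg. In the second case, on the distinguished leg, apply it only to the cells and points beyond the first point of $S$. The matrices involved are row submatrices of a lower triangular all-ones matrix with positively scaled columns, so the lemma applies. In both cases we obtain an interpolant with $w(u)\le|S|-1$.

The point $(z,u)$ now has at most $|S|$ free coordinates, and $w$ is constant on its open face. By Lemma 3(b) and the claim, $\mathcal H|_\zeta$ strongly shatters $S$. It also strongly shatters the empty set, and Lemma 2 gives equality in (1). $\square$

For the negative part let $X$ be geodesic, with more than one point, and let $\mathcal F=\mathrm{Lip}(X)$.

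**Lemma 9.** *Let $A$ be a sample of size $d+1$ with distinct abscissae, and let $f\in\mathrm{Lip}(X)$ give it the labeling $y$. Suppose that there are $x\in X$, a sign $s\in\{-1,1\}$ and two points $(x_1,t_1),(x_2,t_2)$ of $A$ with*
$$s\,(f(x)-t_i)>\rho(x,x_i),\qquad i=1,2.$$
*Then $y$ is $d$-forced.*

**Proof.** Move $x$ slightly so that it is not an abscissa of $A$, and replace $f$ by $(1-\eta)f$ for a small $\eta>0$. All the strict inequalities persist. Let $S$ consist of the points of the graph of $f$ over $x$ and over the other $d-1$ abscissae of $A$. Adding small tent functions to $f$ shows that $S$ is shattered.

Label the point over $x$ by $(1+s)/2$, and the others as in $y$. A $1$-Lipschitz function $g$ with these labels satisfies $s(g(x)-t_i)>\rho(x,x_i)$, so it labels $(x_1,t_1)$ and $(x_2,t_2)$ as $f$ does. At each other point $(x',t')$ of $A$, the value $f(x')$ lies between $t'$ and $g(x')$. Hence $g$ gives $A$ the labeling $y$. $\square$

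Say that $x$ is *enclosed* by $x',x''$ if $\rho(c,x)\le\max\{\rho(c,x'),\rho(c,x'')\}$ for all $c\in X$. A *real tree* is a geodesic space in which any two distinct points are joined by only one arc.

**Lemma 10.** *If $\mathrm{Lip}(X)$ is exact in dimension $2$, then $X$ is a real tree.*

**Proof.** Suppose that none of three distinct points $x_1,x_2,x_3$ is enclosed by the other two, and let $A=\{(x_i,0):i=1,2,3\}$. For each $i$ there are $c\in X$ and $R>0$ with $\rho(c,x_j)<R<\rho(c,x_i)$ for both $j\ne i$. The functions $\pm(R-\rho(c,\cdot))$, with $x=c$ in Lemma 9, show that all nonconstant labelings of $A$ are $2$-forced. Constants of large absolute value do the same for the two constant labelings. This contradicts Lemma 5. So among any three distinct points, one is enclosed by the other two.

We deduce a halving property. Let $x\ne x'$ both be at distance $R$ from a point $w$ that they do not enclose. Then there is a point $w'$ with
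$$\rho(w,w')=\rho(w',x)=\rho(w',x')=R/2.\tag{8}$$
Indeed, we may assume that $x$ is enclosed by $w,x'$. A midpoint $w'$ of $w$ and $x'$ then has $\rho(w',x)\le R/2$, and the triangle inequality gives equality.

Next, geodesics are unique. Two different geodesics from $w$ to $c$ would contain points $x\ne x'$ at a common distance $R$ from $w$. The center $c$ shows that they do not enclose $w$. By (8), both lie on geodesics from $w'$ to $c$, at distance $R/2$ from $w'$. Repeating the argument gives $\rho(x,x')\le2^{1-j}R$ for every $j$, which is impossible. Write $[w,x]$ for the geodesic from $w$ to $x$.

Fix $w$ and $s>0$. For $\rho(w,x)>s$ let $\pi(x)$ be the point of $[w,x]$ at distance $s$ from $w$. We claim that $\pi$ is locally constant.

First let $x\ne x'$ be at the same distance $R$ from $w$, with $\rho(x,x')<R-s$. A point farther than $\rho(x,x')$ from $x$ is not enclosed by $x,x'$. So we can repeat (8) until we reach a common point of $[w,x]$ and $[w,x']$ within distance $\rho(x,x')$ of $x$. This point is farther than $s$ from $w$, and hence $\pi(x)=\pi(x')$. Two nearby points at different distances from $w$ reduce to this case: move the farther one along its geodesic toward $w$, which at most doubles their separation. This proves the claim.

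Finally, follow any arc from $x$ to $w$, and let $0<s<\rho(w,x)$. Until the arc first reaches distance $s$ from $w$, the map $\pi$ is constant along it. Since $\rho(x',\pi(x'))=\rho(w,x')-s$, the arc reaches that distance at $\pi(x)$. As $s$ was arbitrary, the arc contains $[w,x]$ and therefore equals it. $\square$

A *branch point* of a real tree is a point whose removal leaves at least three components. A real tree with at most one branch point is a star. The next lemma thus completes the proof of Theorem 2.

**Lemma 11.** *If $X$ is a real tree with two branch points, then $\mathrm{Lip}(X)$ is not exact in dimension $4$.*

**Proof.** Rescale so that the branch points $v,v'$ are at distance $2$, and let $x_0$ be their midpoint. For a small $\varepsilon\in(0,1/4)$ choose $x_1,x_2$ at distance $\varepsilon$ from $v$, in different components of $X\setminus\{v\}$ that do not contain $v'$. Choose $x_3,x_4$ near $v'$ in the same way. Let $A=\{(x_i,t_i):0\le i\le4\}$, where
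$$t_0=0,\qquad t_1=t_2=-1,\qquad t_3=t_4=1.$$

Put $\eta=\varepsilon/4$. Given a labeling of $A$, set $f(x_i)=t_i+\eta$ if the label is $1$, and $f(x_i)=t_i-\eta$ if it is $0$. Since $\rho(x_i,x_j)\ge|t_i-t_j|+\varepsilon$ for $i\ne j$, this function is $1$-Lipschitz on the five points. By the symmetry that exchanges the two ends and negates all values, we may assume that $x_0$ has label $0$. We add a sixth point $x$.

- If $x_1$ and $x_2$ both have label $1$, take $x=v$ and $f(x)=-1+\varepsilon+\eta$. Then $f(x)-t_i>\rho(x,x_i)$ for $i=1,2$.
- Otherwise, say $x_1$ has label $0$. Take the midpoint $x$ of $[x_1,v]$ and $f(x)=-1-\varepsilon/2-\eta$. Then $t_i-f(x)>\rho(x,x_i)$ for $i=0,1$.

In both cases $|f(x)-f(x_i)|\le\rho(x,x_i)$ for $i=0,1,2$. The same follows for $i=3,4$, because those geodesics pass through $x_0$. By McShane's theorem [14], $f$ extends to a $1$-Lipschitz function on $X$. So every labeling of $A$ is $4$-forced by Lemma 9, and Lemma 5 applies. $\square$

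### 3.5. Proof of Proposition 1

(i) Let $\mathcal F$ consist of the real functions on $[n]$ that satisfy the same inequalities, and let
$$\zeta=\{(x,t): x\in[n],\ t\in\mathbb Z+\tfrac12,\ ax<t<bx\}.$$
Rounding to the nearest integer preserves the constraint and the labeling. So $\mathcal F|_\zeta$ is in bijection with the integer-valued members of $\mathcal F$. The pseudo-dimension of a class of such members is the VC-dimension of its labelings of $\zeta$. By Theorem 3, applied to the lower triangular all-ones matrix, the required maximum is $\mathbb S_{\mathcal F}(\zeta,d)$.

A set of points $(x_i,t_i)$ with $x_1<\dots<x_k$ is shattered exactly when
$$a(x_i-x_{i-1})<t_i-t_{i-1}<b(x_i-x_{i-1}),\qquad 1\le i\le k,$$
where $x_0=t_0=0$. Given the abscissae, there are $qx_1$ choices for $t_1$, and $q(x_i-x_{i-1})-1$ choices for each later $t_i$. For $k\ge1$ the number of shattered $k$-sets is therefore the coefficient of $z^n$ in
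$$\frac{qz}{(1-z)^2}\left(\frac{z(q-1+z)}{(1-z)^2}\right)^{k-1}\frac1{1-z}=\frac{qz^k(q-1+z)^{k-1}}{(1-z)^{2k+1}}.$$
Expanding gives (2). For $q=1$ the total is $\sum_{k\le d}\binom{n+1}{2k}=\mathbb S(n,2d)$.

(ii) Use the same matrix with $U=\mathbb R\times[0,\infty)^{n-1}$ and $\zeta=[n]\times\{\frac12,\frac32,\dots,m-\frac12\}$. The labelings correspond to the nondecreasing maps into $\{0,\dots,m\}$. A set is shattered exactly when it can be listed so that both coordinates increase strictly, and there are $\binom nk\binom mk$ such $k$-sets. $\square$

### 3.6. Proof of Proposition 2

*A large class.* Let $c=2ab/(a+b)$, so that $1/a-1/c=1/c-1/b=1/(2W)$. Put $\tau_i=\lceil ic\rceil$ and $i(x)=\lfloor x/c\rfloor$. Then $a\le\tau_{i+1}-\tau_i\le b$ and $\tau_{i(x)}\le x<\tau_{i(x)+1}$. Let $\mathcal F$ consist of all real sequences $s(0),\dots,s(i(n))$ with increments in $[a,b]$, and let
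$$\zeta=\{(i(x),x+\tfrac12):x\in[n]\}.$$
We identify $\zeta$ with $[n]$.

Take $s\in\mathcal F$ whose graph misses $\zeta$, and let $y$ be its labeling. Replace $s(i)$ by
$$\min\bigl\{\max\{\lfloor s(i)+\tfrac12\rfloor,\tau_i\},\tau_{i+1}\bigr\}.$$
This preserves $y$. It also preserves membership in $\mathcal F$, which is closed under this rounding and under pointwise maxima and minima. Define
$$h(x)=|\{i:s(i)\le x\}| \bmod 2 .$$
The function $h$ changes value only at the positions $s(i)$, and its runs satisfy the required constraint. Moreover $h(x)\equiv i(x)+1-y(x)\pmod 2$. So the map $y\mapsto h$ preserves cardinality and VC-dimension, and Theorem 3 gives $R_{a,b}(n,d)\ge\mathbb S_{\mathcal F}(\zeta,d)$.

Suppose that $x'-x=g\ge2W$, and put $k=i(x')-i(x)$. Then $|k-g/c|<1\le g/(2W)$, so $ak<g<bk$. Hence $\mathcal F$ shatters every subset of $[n]$ whose consecutive elements differ by at least $2W$.

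For a fixed set of $w$ positive integers, the number of subsets of $[n]$ of size at most $d$ that have a consecutive difference in this set is
$$(w+o(1))(d-1)\binom n{d-1}.\tag{9}$$
There are fewer than $2W$ positive integers below $2W$. This proves the right-hand inequality of the proposition.

*An upper bound on all classes.* We use order-shattering, due to Anstee, Rónyai and Sali [1]. A class $\mathcal H$ *order-shatters* $S\subseteq[n]$ if it has a nonempty subclass in which every prefix of length $x-1$ has two continuations to position $x$ when $x\in S$, and one when $x\notin S$. Such a set is shattered.

At least $|\mathcal H|$ sets are order-shattered. To see this, split $\mathcal H$ according to its first coordinate and use induction on $n$. A set order-shattered by one part is order-shattered by $\mathcal H$, and a set $S$ order-shattered by both parts gives $S\cup\{1\}$ as well.

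Now let $\mathcal H$ satisfy the run constraint, and let $2\le x<x'$ belong to an order-shattered set. Some prefix of length $x'-1$ starts a new run at $x$ and can be continued in both ways. Suppose that its positions $x,\dots,x'-1$ form $k$ runs. The continuation that changes value at $x'$ shows that each has length in $[a,b]$. The other continuation shows that the last has length at most $b-1$. Thus $ka\le x'-x\le kb-1$.

It follows that $x'-x$ lies in none of the intervals $[jb,(j+1)a-1]$, $j\ge0$. The number of positive integers in these intervals is
$$w=\sum_{j\ge0}\max\{a-j(b-a),0\}-1 .$$
By convexity the sum is at least $a/2+a^2/(2(b-a))=W/2$. Also $w\ge a-1\ge1$. Hence $w\ge\max\{W/2-1,1\}\ge W/4$.

Among the sets counted in (9) for these $w$ differences, only $O(n^{d-2})$ contain the element $1$, and none of the others is order-shattered. If $VC(\mathcal H)\le d$, we conclude that
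$$|\mathcal H|\le\mathbb S(n,d)-\Bigl(\frac W4-o(1)\Bigr)(d-1)\binom n{d-1}.$$
This is the left-hand inequality. $\square$
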